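\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\dsgwp}{d_{\mathrm{srGW},p}}
\newcommand{\dsgh}{d_{\mathrm{srGH}}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\R}{\mathbb{R}}

\title{Exact Dimension Reduction in Polynomial Time\\ Using Semi-Relaxed Gromov-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

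\begin{document}

\maketitle

\begin{abstract}
The semi-relaxed Gromov-Wasserstein (srGW) problem asks for the least distorting map from a dataset into a target metric space. When the target is finite, such as a grid in a manifold, this is a nonconvex quadratic program, and it is usually treated by local methods. We prove that it can be solved exactly. For every fixed finite target and every finite exponent $p$, a deterministic algorithm lists all optimal maps in polynomial time, provided that the data have bounded diameter and bounded packing number at a single scale below half the separation of the target. No assumption on dimension or rank is needed. In particular, the srGW distance to a fixed finite space is computable in polynomial time on every Gromov-Hausdorff precompact family. The constant one half is sharp for every target, and the corresponding problems for Gromov-Wasserstein distance and semi-relaxed Gromov-Hausdorff distance are NP-hard. We apply the result to targets of unknown shape, to Gromov-Wasserstein sketching, and to ensembles of redistricting plans.
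\end{abstract}

\section{Introduction}\label{sec:intro}

Metric multidimensional scaling (MDS) represents a finite dataset $(X,d_X)$ inside a simpler space $(Y,d_Y)$ by a map that changes pairwise distances as little as possible. For $p\in[1,\infty)$, one minimizes the \define{stress}
\begin{equation}\label{eqn:stress}
F(f)=\sum_{x,x'\in X}\big|d_X(x,x')-d_Y(f(x),f(x'))\big|^p
\end{equation}
over all maps $f:X\to Y$. Clark, Needham and Weighill~\cite{CNW} proved that this is equivalent to computing the semi-relaxed Gromov-Wasserstein (srGW) distance of~\cite{VC}. They used the equivalence to design a method for manifold-valued MDS, which solves the srGW problem into a finite grid and then refines the answer by gradient descent.

The first stage decides the global arrangement of the embedding, and their algorithm calls for an optimal solution there. In practice it is replaced by a local solver. This looks unavoidable, since the problem is NP-hard even when $Y$ has two points. We show that the hardness disappears under a weak geometric condition on $X$. The reason is that the mechanism which forces optimal semi-couplings to be maps has a quantitative form: at an optimum, few points can be nearly indifferent between two targets. This holds at every level of precision, down to a single data point.

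\paragraph{Contributions.} Write $n=|X|$. Our results are as follows.

\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main} gives a deterministic algorithm that lists all maps with stress within $t$ of the minimum in time $n^{O(1)}2^{O(\sqrt t)}$. The target is a fixed finite space with minimum distance $\Delta$. The data need only have bounded diameter and bounded packing number at one scale $\theta\Delta$, where $\theta<1/2$. Hence the srGW distance is computable in polynomial time on every Gromov-Hausdorff precompact family (Corollary~\ref{cor:precompact}).

\item Theorem~\ref{thm:threshold} shows that the problem becomes NP-hard at $\theta=1/2$, for every target. Under the Exponential Time Hypothesis, the degree of the polynomial must also grow with the packing number.

\item Theorem~\ref{thm:contrast} shows that tractability is special to the semi-relaxed problem with finite $p$. Prescribing the second marginal, or taking $p=\infty$, gives NP-hard problems on precompact families.

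\item The algorithm rests on a margin inequality for near-optimal maps (Theorem~\ref{thm:margin}). Because it tolerates errors in the target, we can also optimize exactly over the target itself (Corollaries~\ref{cor:unknown} and~\ref{cor:sketch}).
\end{itemize}

\section{Computing the Semi-Relaxed Gromov-Wasserstein Distance}\label{sec:main}

\paragraph{Semi-Couplings and Stress.} Let $X$ and $Y$ be finite metric spaces, and give $X$ the uniform probability measure. A \define{semi-coupling} is a probability measure $\gamma$ on $X\times Y$ with uniform first marginal. The \define{srGW $p$-distance} is
\begin{equation}\label{eqn:srgw}
\dsgwp(X,Y)=\frac12\min_\gamma\Big(\sum_{x,y,x',y'}|d_X(x,x')-d_Y(y,y')|^p\,\gamma(x,y)\gamma(x',y')\Big)^{1/p}.
\end{equation}
If the second marginal is prescribed as well, one obtains the \define{Gromov-Wasserstein (GW) distance} $d_{\mathrm{GW},p}$ of~\cite{Memoli}. For finite spaces and $p<\infty$, \cite[Theorem 2]{CNW} states that every minimizer in~\eqref{eqn:srgw} is supported on the graph of a function, called a \define{Monge map}. Thus
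\[
\dsgwp(X,Y)=\tfrac12\,(F^*/n^2)^{1/p},\qquad F^*=\min_{f:X\to Y}F(f),
\]
and by computing the distance we mean computing $F^*$.

\paragraph{Packing Numbers and Exact Computation.} Our algorithm does not use the triangle inequality, so we state the main result in the following generality.

\begin{Definition}[Separation and Packing]
A \define{dissimilarity space} is a finite set with a symmetric function $d\geq0$ that vanishes on the diagonal. The \define{separation} $\sep(Y)$ is the minimum of $d_Y(y,y')$ over $y\neq y'$. The \define{packing number} $\pack(X,r)$ is the largest number of points of $X$ whose pairwise dissimilarities all exceed $r$. A map $f:X\to Y$ is \define{$t$-optimal} if $F(f)\leq F^*+t\cdot\sep(Y)^p$.
\end{Definition}

Running times count arithmetic operations and comparisons on the costs $|d_X-d_Y|^p$. When $p$ is an integer and the dissimilarities are rational, all intermediate numbers have polynomial bit length.

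\begin{Theorem}[Exact Computation of Monge Maps]\label{thm:main}
Fix $p\in[1,\infty)$, $\theta\in(0,1/2)$, $D\geq1$ and integers $q\geq2$, $N\geq1$. There are a constant $C$ and a deterministic algorithm with the following property. Let $X$ and $Y$ be dissimilarity spaces with $|X|=n\geq2$, $|Y|=q$ and $\Delta=\sep(Y)>0$. Suppose that both have diameter at most $D\Delta$ and that
\begin{equation}\label{eqn:packing}
\pack(X,\theta\Delta)\leq N.
\end{equation}
Then, for any $t\geq0$, the algorithm lists all $t$-optimal maps $X\to Y$ in time $n^C2^{C\sqrt t}$.

If~\eqref{eqn:packing} is strengthened to the condition that $X$ is a union of $N$ sets of diameter at most $\theta\Delta$, then for fixed $p$ one can take $C$ polynomial in $N$, $q$, $D$ and $(1-2\theta)^{-1}$.
\end{Theorem}

The algorithm is described in Section~\ref{sec:algorithm}, and all proofs are in the Appendix. The key step takes a map that differs from an unknown optimum at no more than $s$ points. It produces a bounded number of new maps, one of which differs from that optimum at no more than $s/2$ points.

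A family of metric spaces is \define{Gromov-Hausdorff (GH) precompact} if the diameters are uniformly bounded and, for each $r>0$, so are the packing numbers at scale $r$; see~\cite[Section 7.4]{BBI}. Taking $\theta=1/3$ and $t=0$ gives the following.

\begin{Corollary}\label{cor:precompact}
Let $Y$ be a finite metric space, let $p<\infty$, and let $\mathcal F$ be a GH precompact family of finite metric spaces. Then $\dsgwp(X,Y)$ and all of its Monge maps can be computed in polynomial time for $X\in\mathcal F$.
\end{Corollary}

\begin{Example}
Let $Y$ consist of $q$ evenly spaced points on a circle. Corollary~\ref{cor:precompact} applies to all finite subsets of any fixed compact metric space. Theorem~\ref{thm:main} still applies if an adversary changes every distance by up to $\Delta/4$: cover the compact space by sets of diameter at most $\Delta/8$ and take $\theta=3/8$. The data need not resemble a circle, and the optimal stress need not be small.
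\end{Example}

\begin{Remark}[Variants]
Repeated points are allowed, which covers measures on $X$ whose weights are multiples of $1/n$. One may also add an arbitrary term $\sum_x u(x,f(x))$ to the stress, as in the fused srGW problem of~\cite{VC}. The only change to the proof is to add $u/2$ to the function $J_f$ of Section~\ref{sec:algorithm}.
\end{Remark}

\begin{Remark}[Scope]
Our exponent $C$ is large, and we make no claim that the algorithm is practical. The theorem also does not extend to continuous targets. For $Y=\R$, rescaling makes any packing condition at a fixed scale vacuous, and minimizing stress for general dissimilarities is NP-hard~\cite{CD}.
\end{Remark}

\paragraph{Related Work.} The srGW solvers used in~\cite{VC,VA,CNW} are local methods. Computing GW distance is NP-hard in general~\cite{BGP}. Global methods exist for squared Euclidean distances in low dimension~\cite{RKK}, where the cost matrices have bounded rank. Similarly, the exact algorithm for $k$-means with fixed $k$ and dimension~\cite{IKI} uses the fact that optimal partitions are described by boundedly many parameters. The matrices in~\eqref{eqn:stress} can have full rank even for points on a line. We are not aware of a published polynomial-time exact algorithm for srGW with a general fixed target, even for subsets of the unit square.

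Additive approximation schemes are available. Methods for dense constraint satisfaction~\cite{AKK,FK} give stress $F^*+\epsilon n^2$ for a fixed target and bounded diameter, in time exponential in a power of $1/\epsilon$. For Euclidean MDS objectives, see~\cite{DHKLU,ABH}. We borrow two ideas from this literature. One is to enumerate the possible values of a matrix-vector product through a low-rank approximation~\cite{FK,FKV}. The other is to fix the variables that have a clear best label and recurse on the rest, as in the approximation schemes of Giotis and Guruswami~\cite{GG} and Karpinski and Schudy~\cite{KS}. What is new here is that the number of undecided variables is forced to shrink geometrically, whatever the optimal value, so the recursion ends at an exact solution.

The perturbation behind Theorem~\ref{thm:margin} moves a group of nearby points together. Murray and Pickarski~\cite{MP} use localized perturbations of this kind to show that optimal Euclidean embeddings of general distributions are deterministic, and the proof in~\cite{CNW} uses the same effect at a single atom. The resulting inequality resembles the stability arguments for a pseudogap in disordered systems~\cite{ES,PP}.

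\section{Sharpness and Comparison with Other Gromov-Type Distances}\label{sec:sharp}

\paragraph{The Threshold at Half the Separation.} Two data points strictly prefer a common image to images at distance $\Delta$ exactly when they are less than $\Delta/2$ apart. The same scale marks the boundary of tractability.

\begin{Theorem}[Sharpness]\label{thm:threshold}
Fix an integer $p\geq1$ and a finite metric space $Y$ with rational distances and at least two points. Let $\Delta=\sep(Y)$, and consider metric spaces $X$ of diameter at most $\Delta$.
\begin{enumerate}[label=(\alph*)]
\item Computing $\dsgwp(X,Y)$ is NP-hard when $X$ is a union of two sets of diameter at most $\Delta/2$.
\item Assume the Exponential Time Hypothesis. No algorithm computes $\dsgwp(X,Y)$ in time $\phi(N)n^{o(N)}$, with $\phi$ computable, when $X$ is a union of $N$ sets of diameter at most $\Delta/3$.
\item For all $k\geq1$ and $s\geq2$, there is a union $X$ of $k+2$ sets of diameter at most $\Delta/3$, with $|X|=O(ks)$, that has at least $(s+1)^k$ optimal maps. For each $j\leq s$, it has at least $2^j$ maps that are $2j^2$-optimal.
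\end{enumerate}
\end{Theorem}

By (c), both factors in the bound $n^C2^{C\sqrt t}$ are needed to account for the size of the output.

\paragraph{Gromov-Hausdorff and Gromov-Wasserstein Distances.} The case $p=\infty$ of srGW distance is the \define{semi-relaxed Gromov-Hausdorff distance} of~\cite{CNW}, given for finite spaces by
\[
\dsgh(X,Y)=\frac12\min_{f:X\to Y}\max_{x,x'}|d_X(x,x')-d_Y(f(x),f(x'))|.
\]
Unless $\mathrm P=\mathrm{NP}$, Corollary~\ref{cor:precompact} fails both for this distance and for GW distance.

\begin{Theorem}[Hardness of the Neighboring Problems]\label{thm:contrast}
There is a GH precompact family of finite metric spaces $X$ on which it is NP-hard to compute each of the following:
\begin{enumerate}[label=(\alph*)]
\item $\dsgh(X,Y)$, where $Y$ consists of three points at mutual distance $1$;
\item $d_{\mathrm{GW},2}(X,Y)$, where $Y$ consists of two points at distance $1$ and both measures are uniform.
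\end{enumerate}
\end{Theorem}

\section{The Algorithm}\label{sec:algorithm}

\paragraph{Margins.} We work under the hypotheses of Theorem~\ref{thm:main} and rescale so that $\Delta=1$. Let $Q$ be the symmetric matrix indexed by $X\times Y$ with entries
\[
Q\big((x,y),(x',y')\big)=|d_X(x,x')-d_Y(y,y')|^p\in[0,L],\qquad L=D^p.
\]
Let $z_f\in\{0,1\}^{X\times Y}$ be the indicator vector of the graph of $f$, so that $F(f)=z_f^\top Qz_f$. The \define{field} of $f$ is $J_f=Qz_f$. Up to a constant factor, it is the gradient of the srGW objective. The \define{margin} of $f$ at $x$ is
\[
g_f(x)=\min_{y\neq f(x)}J_f(x,y)-J_f(x,f(x)),
\]
which may be negative. We use the constants
\begin{equation}\label{eqn:constants}
\kappa=(1-\theta)^p-\theta^p\in(0,1),\qquad \beta=\Big(\frac{\kappa}{4L}\Big)^{N-1},\qquad K=\frac{2q^2}{\kappa\beta}.
\end{equation}
If $X$ is a union of $N$ sets of diameter at most $\theta$, we take $\beta=1/N$ instead.

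\begin{Theorem}[Margin Inequality]\label{thm:margin}
If $f$ is $t$-optimal, then for every $r\geq0$,
\[
\#\{x\in X\mid g_f(x)\leq r\}\leq K\big(r+\sqrt t\,\big).
\]
\end{Theorem}

\paragraph{Halving the Distance to an Optimum.} Let $\Ham(f,h)$ be the number of points at which $f$ and $h$ differ. Suppose that $f$ is optimal and that we know a map $h$ with $\Ham(f,h)\leq s$. Then we know $J_f$ up to an error of $Ls$. By Theorem~\ref{thm:margin}, this determines $f$ outside a known set $U$ of $O(s)$ points.

The unknown part of the field is generated by $U$ alone. A bounded number of guesses therefore recovers it at most points of $U$, with an error that is a small multiple of $s$. A second use of Theorem~\ref{thm:margin} shows that minimizing the guessed field recovers $f$ at all but $s/2$ points.

We call this step \textsc{Refine} (Lemma~\ref{lem:refine}). For $t$-optimal maps it works until $s$ is of order $\sqrt t$. A final enumeration, \textsc{Complete} (Lemma~\ref{lem:complete}), then finds the maps themselves.

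\begin{algorithm}
\caption{Listing all $t$-optimal maps}\label{alg:main}
\begin{algorithmic}
\Require $X$, $Y$ and $t$ as in Theorem~\ref{thm:main}, scaled so that $\sep(Y)=1$
\State $s_*\gets 24LK^2\max\{1,\lceil\sqrt t\,\rceil\}$
\State $s\gets n$, \quad $\mathcal L\gets\{\text{one constant map}\}$
\While{$s>s_*$}
\State $\mathcal L\gets\bigcup_{h\in\mathcal L}\textsc{Refine}(h,s)$, \quad $s\gets s/2$
\EndWhile
\State $\mathcal L\gets\bigcup_{h\in\mathcal L}\textsc{Complete}(h,s_*)$
\State \Return all $f\in\mathcal L$ with $F(f)\leq\min_{h\in\mathcal L}F(h)+t$
\end{algorithmic}
\end{algorithm}

\begin{Remark}
For $\epsilon\leq1/2$, performing only $\lceil\log_2(1/\epsilon)\rceil$ rounds of \textsc{Refine} gives a list containing a map that agrees with an optimal one at all but $\epsilon n$ points. This yields stress at most $F^*+2L\epsilon n^2$ in time $\epsilon^{-O(1)}n^3$. Thus the dependence on $1/\epsilon$ in additive approximation becomes polynomial.
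\end{Remark}

\section{Applications}\label{sec:applications}

\paragraph{Targets of Unknown Shape.} The main target in~\cite{CNW} is a circle whose radius must be learned from the data. A single polynomial-size list serves all targets of a given size and resolution. Write $[q]=\{1,\dots,q\}$.

\begin{Corollary}\label{cor:unknown}
Fix $p<\infty$, $q\geq2$, $0<\Delta_0\leq D_0$ and a GH precompact family $\mathcal F$ of finite metric spaces. For $X\in\mathcal F$, one can compute in polynomial time a list of maps $X\to[q]$ that contains every optimal map for every metric on $[q]$ with nonzero distances in $[\Delta_0,D_0]$.
\end{Corollary}

For example, take $p=2$ and $q$ evenly spaced points on a circle whose radius ranges over a fixed compact interval in $(0,\infty)$. The stress of each listed map is a quadratic function of the radius, so the map and the radius can be optimized jointly and exactly.

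\paragraph{Sketching.} One can also ask for the metric measure space with at most $q$ points that is closest to $X$ in GW distance. This is the sketching problem of~\cite{MSS}; see~\cite{BE} for a Lloyd-type method for a related quantization problem. Here the separation of the target need not be assumed, because it follows from optimality when the data are not concentrated near a few points.

\begin{Corollary}\label{cor:sketch}
Fix $q\geq2$, $r>0$ and a GH precompact family $\mathcal F$ of finite metric spaces. Suppose that no closed ball of radius $r$ in any $X\in\mathcal F$ contains more than $|X|/(2q)$ points. Then, for $X\in\mathcal F$, a metric measure space $Z$ minimizing $d_{\mathrm{GW},2}(X,Z)$ subject to $|Z|\leq q$ can be computed in polynomial time.
\end{Corollary}

\paragraph{Redistricting Ensembles.} The motivating data in~\cite{CNW} are ensembles of two-district plans. Let a bounded Lipschitz domain $\Omega\subset\R^2$ be divided into $k$ units, each of area at least $a/k$. The distance between two plans is the least fraction of units that must be reassigned to turn one into the other. It is at most $1/a$ times the area of the symmetric difference of corresponding districts.

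Suppose that all plans have interior boundary length at most $\ell$. The subsets of $\Omega$ with relative perimeter at most $\ell$ are precompact in $L^1(\Omega)$~\cite[Theorem 3.23]{AFP}. Hence, for fixed $\Omega$, $a$ and $\ell$, all such ensembles form a GH precompact family, whatever the number of units or plans. Corollaries~\ref{cor:precompact} and~\ref{cor:unknown} apply to them, although the space of possible boundaries is infinite-dimensional.

\paragraph{Correlation Clustering.} Given a graph, put adjacent vertices at distance $1/3$ and other distinct vertices at distance $2/3$. Let $Y$ have $q$ points at mutual distance $1$. The stress is an increasing affine function of the number of disagreements of the corresponding clustering, and $\pack(X,1/3)$ is the independence number of the graph. So correlation clustering with at most $q$ clusters, which is NP-hard in general~\cite{GG}, is solvable in polynomial time on graphs of bounded independence number.

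\appendix

\section{Proofs}

In the first two subsections we use the normalization and notation of Section~\ref{sec:algorithm}. Note that $K,L\geq1$. For any maps $f,h:X\to Y$, writing $v=z_h-z_f$, we have
\begin{align}
F(h)-F(f)&=2v^\top J_f+v^\top Qv,\label{eqn:expansion}\\
\|J_h-J_f\|_\infty&\leq L\cdot\Ham(f,h).\label{eqn:lipschitz}
\end{align}

\subsection{Proof of Theorem \ref{thm:margin}}

We first show that every subset of $X$ has a large part whose points, on average, prefer to stay together.

\begin{Lemma}\label{lem:cohesive}
Every nonempty $A\subseteq X$ has a subset $A'$ with $|A'|\geq\beta|A|$ such that, for all $\delta\geq1$,
\[
\sum_{x,x'\in A'}\big(|d_X(x,x')-\delta|^p-d_X(x,x')^p\big)\geq\frac\kappa2|A'|^2 .
\]
\end{Lemma}

\begin{proof}
Call $x$ and $x'$ \emph{far} if $d_X(x,x')>\theta$. A summand is at least $-L$ for a far pair. It is at least $\kappa$ for every other pair, including $x=x'$. If $X$ is a union of $N$ sets of diameter at most $\theta$, take $A'$ to be the largest intersection of $A$ with one of them.

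In general, put $\eta=\kappa/(4L)\leq1/4$ and start with $A'=A$. While some $x\in A'$ is far from more than $\eta|A'|$ points of $A'$, replace $A'$ by the set of those points. The selected points $x$, together with any point of the current set, are pairwise far. By~\eqref{eqn:packing} there are at most $N-1$ replacements, so the final set satisfies $|A'|\geq\eta^{N-1}|A|$. Its sum is at least
\[
\big((1-\eta)\kappa-\eta L\big)|A'|^2\geq\kappa|A'|^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
For distinct $y,y'\in Y$, let
\[
A=\{x\in X\mid f(x)=y,\ J_f(x,y')-J_f(x,y)\leq r\}.
\]
Suppose that $A$ is nonempty, take $A'$ from Lemma~\ref{lem:cohesive}, and put $a=|A'|$. Let $h$ equal $y'$ on $A'$ and $f$ elsewhere. Then $v=z_h-z_f$ satisfies $v^\top J_f\leq ar$ and
\[
v^\top Qv=2\sum_{x,x'\in A'}\big(d_X(x,x')^p-|d_X(x,x')-d_Y(y,y')|^p\big)\leq-\kappa a^2.
\]
Since $f$ is $t$-optimal, \eqref{eqn:expansion} gives $-t\leq2ar-\kappa a^2$. Hence
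\[
\beta|A|\leq a\leq\frac{r+\sqrt{r^2+\kappa t}}{\kappa}\leq\frac{2(r+\sqrt t\,)}{\kappa}.
\]
The set $\{g_f\leq r\}$ is the union of fewer than $q^2$ such sets $A$, and the result follows from~\eqref{eqn:constants}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The proof uses three lemmas. The first is a standard form of low-rank approximation (cf.~\cite{FK,FKV}), which we prove for completeness. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

\begin{Lemma}\label{lem:net}
Let $M$ be an $m\times m$ matrix with $\|M\|_{\mathrm F}\leq T$, let $R>0$, and let $\epsilon\in(0,1/2]$. In time $O_\epsilon(m^3)$ one can compute a set of $\exp(O(\epsilon^{-4}\log(1/\epsilon)))$ vectors such that, whenever $|z|\leq R$, the vector $Mz$ is within distance $\epsilon TR$ of one of them.
\end{Lemma}

\begin{proof}
By scaling, assume $T=R=1$. Put $\eta=\epsilon/2$ and start with $M'=M$. While some column $a$ of $M'$ satisfies $|M'^\top a|^2>\eta^4|a|^2$, replace $M'$ by $(I-aa^\top/|a|^2)M'$. Each step lowers $\|M'\|_{\mathrm F}^2$ by more than $\eta^4$, so the number $k$ of steps is at most $\eta^{-4}$. At termination, summing over the columns $a$ of $M'$ gives
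\[
\|M'\|_{\mathrm{op}}^4\leq\|M'^\top M'\|_{\mathrm F}^2=\sum_a|M'^\top a|^2\leq\eta^4 .
\]

The selected columns are pairwise orthogonal, and $(M-M')z$ is the orthogonal projection of $Mz$ onto their span $V$. Thus $Mz$ is within $\eta$ of the unit ball of $V$. A rectangular grid in this orthogonal basis, with mesh comparable to $\eta/\sqrt k$, gives an $\eta$-net of that ball with $(O(\sqrt k/\eta))^k$ points. (If $k=0$, take the origin.) The mesh matters only up to a constant factor, so rational arithmetic suffices.
\end{proof}

For a map $h$, let $\bar h(x)$ be a minimizer of $J_h(x,\cdot)$, and define the \define{regret}
\[
\rho_h(x,y)=J_h(x,y)-J_h(x,\bar h(x))\geq0 .
\]
If $\Ham(f,h)\leq s$, then
\begin{equation}\label{eqn:tie}
\rho_h(x,y)\leq r\ \text{ for some }y\neq\bar h(x)\quad\Longrightarrow\quad g_f(x)\leq r+2Ls .
\end{equation}
Indeed, at least one of $y$ and $\bar h(x)$ differs from $f(x)$. Its value under $J_h(x,\cdot)$ is at most $J_h(x,f(x))+r$, and \eqref{eqn:lipschitz} gives the claim.

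\begin{Lemma}[Refinement]\label{lem:refine}
There is a constant $B$, with $\log B$ polynomial in $q,K,L$, for which the following holds. Given $h$ and $s>0$, one can compute in time $O(n^3)$ a list $\textsc{Refine}(h,s)$ of at most $B$ maps. If $f$ is $t$-optimal, $\Ham(f,h)\leq s$ and $s\geq24LK^2\sqrt t$, then some $h'$ in the list satisfies $\Ham(f,h')\leq s/2$.
\end{Lemma}

\begin{proof}
We first construct the list. Let
\[
U=\{x\in X\mid\rho_h(x,y)\leq2Ls\text{ for some }y\neq\bar h(x)\}.
\]
Let $M$ be the principal submatrix of $Q$ indexed by $U\times Y$, and define $b\in\R^{U\times Y}$ by
\[
b(x,y)=\sum_{x'\notin U}Q\big((x,y),(x',\bar h(x'))\big).
\]
Apply Lemma~\ref{lem:net} to $M$ with
\[
T=Lq|U|,\qquad R=|U|^{1/2},\qquad\epsilon^{-2}=2^{17}q^2(KL)^5 .
\]
For each vector $\xi$ that it returns, list a map $h'$ that equals $\bar h$ outside $U$ and minimizes $(b+\xi)(x,\cdot)$ at each $x\in U$. If $U$ is empty, list only $\bar h$. The list has the stated size.

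Now let $f$ be as in the statement. By~\eqref{eqn:tie} and Theorem~\ref{thm:margin},
\begin{equation}\label{eqn:U}
|U|\leq K(4Ls+\sqrt t\,)\leq5KLs .
\end{equation}
If $g_f(x)>0$, then $f(x)$ minimizes $J_f(x,\cdot)$, so $\rho_h(x,f(x))\leq2Ls$ by~\eqref{eqn:lipschitz}. It follows that
\begin{equation}\label{eqn:outside}
x\notin U\ \text{ and }\ f(x)\neq\bar h(x)\quad\Longrightarrow\quad g_f(x)\leq0 .
\end{equation}
Let $f'$ equal $f$ on $U$ and $\bar h$ elsewhere. By~\eqref{eqn:outside} and Theorem~\ref{thm:margin}, $\Ham(f,f')\leq K\sqrt t$. Therefore
\begin{equation}\label{eqn:fprime}
\|J_f-J_{f'}\|_\infty\leq LK\sqrt t .
\end{equation}

On $U\times Y$ we have $J_{f'}=b+Mz$, where $z$ is the restriction of $z_f$ and $|z|=R$. Choose a returned vector $\xi$ with $|\xi-Mz|\leq\epsilon Lq|U|^{3/2}$, and let $h'$ be the corresponding map. Put $r=s/(16K)$, and let $E$ be the set of $x\in U$ such that $|(\xi-Mz)(x,y)|>r$ for some $y$. By~\eqref{eqn:U},
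\[
|E|\leq\frac{\epsilon^2L^2q^2|U|^3}{r^2}\leq32000\,\epsilon^2q^2(KL)^5s\leq\frac s4 .
\]

Suppose that $x\notin E$ and $h'(x)\neq f(x)$. If $x\in U$, then $(b+\xi)(x,\cdot)$ is uniformly within $r+LK\sqrt t$ of $J_f(x,\cdot)$ by~\eqref{eqn:fprime}, so $g_f(x)\leq2r+2LK\sqrt t$. If $x\notin U$, the same bound follows from~\eqref{eqn:outside}. Applying Theorem~\ref{thm:margin} once more,
\[
\Ham(f,h')\leq\frac s4+K\big(2r+2LK\sqrt t+\sqrt t\,\big)\leq\frac s4+\frac s8+3LK^2\sqrt t\leq\frac s2.\qedhere
\]
\end{proof}

\begin{Lemma}[Completion]\label{lem:complete}
Let $C_1=16K^2L^3+4qKL$. Given $h$ and $s\geq1$, one can compute in time $n^{O(1)}e^{C_1s}$ a list $\textsc{Complete}(h,s)$ that contains every $s^2$-optimal map $f$ with $\Ham(f,h)\leq s$.
\end{Lemma}

\begin{proof}
For a map $\varphi$, put $W(\varphi)=\sum_x\rho_h(x,\varphi(x))$, and let $W_0=16K^2L^3s^2$. Enumerate the maps with $W(\varphi)\leq W_0$ by depth-first search, and stop if more than $e^{C_1s}$ are found. Regrets are nonnegative, and any partial assignment can be extended by $\bar h$ at no cost. The search therefore takes polynomial time per map. It remains to show that, if $f$ is as in the statement, then $W(f)\leq W_0$ and the search is not stopped early.

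Wherever $\bar h(x)\neq f(x)$, we have $g_f(x)\leq2Ls$ by~\eqref{eqn:lipschitz}. Theorem~\ref{thm:margin} then gives $m:=\Ham(f,\bar h)\leq3KLs$. For $v=z_{\bar h}-z_f$ we have
\[
v^\top J_f\leq v^\top J_h+2mLs=-W(f)+2mLs,\qquad v^\top Qv\leq2Lm^2 .
\]
Since $F(\bar h)-F(f)\geq-s^2$, equation~\eqref{eqn:expansion} yields
\[
W(f)\leq s^2/2+2mLs+Lm^2\leq W_0.
\]

For $u\geq0$, let $P(u)$ be the number of pairs $(x,y)$ with $y\neq\bar h(x)$ and $\rho_h(x,y)\leq us$. By~\eqref{eqn:tie} and Theorem~\ref{thm:margin}, $P(u)\leq qK(u+3L)s$. Thus
\[
\sum_x\sum_{y\neq\bar h(x)}e^{-\rho_h(x,y)/s}=\int_0^\infty P(u)e^{-u}\,du\leq4qKLs .
\]
The number of maps with $W(\varphi)\leq W_0$ is consequently at most
\[
e^{W_0/s}\sum_\varphi e^{-W(\varphi)/s}=e^{W_0/s}\prod_x\Big(1+\sum_{y\neq\bar h(x)}e^{-\rho_h(x,y)/s}\Big)\leq e^{C_1s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
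Run Algorithm~\ref{alg:main}, and let $f$ be any $t$-optimal map. Initially $\mathcal L$ contains a map within Hamming distance $s=n$ of $f$. By Lemma~\ref{lem:refine}, this remains true for the current value of $s$ after each pass through the loop. On exit we have $s\leq s_*$ and $t\leq s_*^2$, so Lemma~\ref{lem:complete} places $f$ in the final list. In particular, the final list contains an optimal map. Hence the algorithm returns exactly the $t$-optimal maps.

The loop is executed at most $\log_2n$ times, so it produces at most $n^{\log_2B}$ maps. Completing each one and evaluating the stresses takes time $n^{O(1)}e^{C_1s_*}$. The total is at most $n^C2^{C\sqrt t}$, with $C$ polynomial in $q$, $K$ and $L$. For the last assertion, use $\beta=1/N$, $L=D^p$ and
\[
\kappa\geq(1-\theta)^p-2^{-p}\geq p2^{-p}(1-2\theta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

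Rescale so that $\Delta=1$. Implied constants in this subsection depend only on $Y$ and $p$. All three parts use one construction, which encodes a function
\begin{equation}\label{eqn:H}
H(z)=\sum_{i<j}a_{ij}|z_i-z_j|+\sum_ib_iz_i,\qquad z\in\{0,1\}^m,
\end{equation}
with integer coefficients and $a:=\max|a_{ij}|\geq1$.

The function $w(d)=(1-d)^p-d^p$ is strictly decreasing on $[0,1]$, with $w(1/2)=0$ and $w(2/3)=-w(1/3)$. Put $\lambda=w(1/3)/a$. Let $X=[m]\sqcup P_0\sqcup P_1$, where each $P_k$ has
\[
M=\big\lceil C_0\big(m+\max_i|b_i|/a\big)\big\rceil
\]
points and $C_0$ is a large constant. Define distances as follows.
\begin{itemize}[leftmargin=*]
\item Distinct points in the same $P_k$ are at distance $1/3$. Points of $P_0$ and $P_1$ are at distance $2/3$.
\item Distinct $i,j\in[m]$ are at the distance $d_{ij}\in[1/3,2/3]$ with $w(d_{ij})=\lambda a_{ij}$. In particular, $d_{ij}=1/3$ when $a_{ij}=a$, and $d_{ij}=1/2$ when $a_{ij}=0$.
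\item Each $i\in[m]$ is at distance $d_i^k\in[1/3,2/5]$ from all points of $P_k$, where $M(w(d_i^0)-w(d_i^1))=\lambda b_i$. Such values exist when $C_0$ is large.
\end{itemize}
All nonzero distances lie in $[1/3,2/3]$, so $X$ is a metric space. Given $y_0,y_1\in Y$ at distance $1$ and $z\in\{0,1\}^m$, let $f_z$ send $P_k$ to $y_k$ and $i$ to $y_{z_i}$. Its stress does not depend on the choice of $y_0,y_1$, and summing over pairs gives
\begin{equation}\label{eqn:encode}
F(f_z)-F(f_{\mathbf 0})=2\lambda H(z).
\end{equation}

\begin{Lemma}\label{lem:encode}
If $C_0$ is large enough, every optimal map $X\to Y$ has the form $f_z$.
\end{Lemma}

\begin{proof}
Let $f$ be optimal. Suppose that two points of $P_k$ have images at distance $\delta\geq1$. Consider moving the first to the image of the second, and moving the second to the image of the first. The two points have the same distance to every other point. The changes in stress from these two moves therefore sum to $4((1/3)^p-(\delta-1/3)^p)<0$, which contradicts optimality. So $f$ takes a single value $y_k$ on $P_k$.

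The pairs between $P_0$ and $P_1$ contribute $2M^2|2/3-d_Y(y_0,y_1)|^p$. Among the finitely many possible values of $d_Y(y_0,y_1)$, this is uniquely minimized at $1$. Pairs meeting $[m]$ contribute $O(Mm+m^2)$ under any map. Hence $d_Y(y_0,y_1)=1$ when $C_0$ is large.

Finally, suppose that $f(i)\notin\{y_0,y_1\}$. Moving $i$ to $y_0$ lowers its cost against $P_0$ by at least $2Mw(2/5)$. It does not raise its cost against $P_1$, and it changes the other terms by $O(m)$. For large $C_0$, this again contradicts optimality.
\end{proof}

For the reductions, replace each of $d_{ij}$ and $d_i^k$ by a rational approximation in the same interval, keeping the values $1/3$ and $1/2$ exact. Lemma~\ref{lem:encode} still holds. When the coefficients of $H$ are polynomially bounded, inverse polynomial accuracy preserves~\eqref{eqn:encode} up to an error of $\lambda/2$. Then $\min H$ is the integer nearest to $(F^*-F(f_{\mathbf 0}))/(2\lambda)$.

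\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) Given a graph with at least one edge, introduce a variable for each vertex and each edge, and let
\[
H(z)=\sum_{e=uv}\big(|z_u-z_e|-|z_v-z_e|\big),
\]
where each edge is oriented arbitrarily. The minimum of a summand over $z_e$ is $-|z_u-z_v|$. So $-\min H$ is the size of a maximum cut, which is NP-hard to compute~\cite{GJS}. The vertex variables together with $P_0$ form a set of diameter at most $1/2$, as do the edge variables together with $P_1$.

(b) Let $G$ be a graph on $\{0,\dots,s\}$ with $s\geq2$. Introduce variables $z_{i,u}$ for $i\in[k]$ and $u\in[s]$. Set $z_{i,0}=1$, $z_{i,s+1}=0$ and $\chi_{i,u}=z_{i,u}-z_{i,u+1}$ for $0\leq u\leq s$. Define
\[
H_0=\sum_{i=1}^k\ \sum_{1\leq u<v\leq s}\big(|z_{i,u}-z_{i,v}|+z_{i,v}-z_{i,u}\big),\qquad H_1=2\sum_{i<j}\ \sum_{u\not\sim v}\chi_{i,u}\chi_{j,v}.
\]
The last sum is over ordered pairs of nonadjacent vertices, including equal ones.

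The function $H_0$ is a nonnegative even integer. It vanishes exactly when each sequence $z_{i,\cdot}$ is nonincreasing. In that case each $\chi_{i,\cdot}$ is the indicator of one vertex, every choice of $k$ vertices occurs, and $H_1$ is twice the number of nonadjacent pairs among the chosen vertices.

Let $H=aH_0+H_1$ with $a=4k^2(s+1)^2$. Since $|H_1|\leq k^2(s+1)^2$, every minimizer has $H_0=0$. Thus $\min H=0$ if and only if $G$ has a clique of size $k$.

By the identity $2zz'=z+z'-|z-z'|$ on $\{0,1\}^2$, the function $H$ has the form~\eqref{eqn:H} up to a known additive constant. Two variables with the same first index have coefficient $a$, and all other pairs have coefficient at most $4$ in absolute value. So $X$ is a union of $k+2$ sets of diameter $1/3$, and it has size polynomial in $k$ and $s$. Under the Exponential Time Hypothesis, the existence of a $k$-clique cannot be decided in time $\phi(k)s^{o(k)}$~\cite{CHKX}. This proves (b).

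(c) Apply the construction, without rounding, to $H=H_0$. Here $a=1$ and $|b_i|\leq s$, so $|X|=O(ks)$. There are $(s+1)^k$ vectors with $H_0=0$, and they give optimal maps by Lemma~\ref{lem:encode} and~\eqref{eqn:encode}. Each of the $2^j$ vectors supported on the coordinates $(1,1),\dots,(1,j)$ has $H_0\leq j^2$. Since $\lambda\leq1$, these give $2j^2$-optimal maps.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contrast}}

\begin{proof}
(a) Deciding $3$-colorability is NP-hard for graphs of maximum degree four~\cite{GJS}. Given such a graph on $n$ vertices, partition it greedily into five independent sets. Put distinct vertices at distance $1/n$ if they lie in the same set, at distance $1+1/n$ if they are adjacent, and at distance $1$ otherwise. This defines a metric. Under any map to $Y$, a pair has error greater than $1$ exactly when it is an edge whose endpoints have the same image. Hence $\dsgh(X,Y)\leq1/2$ if and only if the graph is $3$-colorable.

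(b) Maximum bisection is NP-hard, by adding isolated vertices to an instance of maximum cut. Given a graph with adjacency matrix $A$ on an even number $n$ of vertices, put $d_X(i,j)=(1+A_{ij}/n)/n$ for $i\neq j$. Write $Y=\{-,+\}$. The couplings are given by $\gamma(i,\pm)=(1\pm\sigma_i)/(2n)$, where $\sigma\in[-1,1]^n$ and $\sum_i\sigma_i=0$. Up to an additive constant, the sum in~\eqref{eqn:srgw} equals
\[
\frac1{n^2}\sum_{i,j}d_X(i,j)\sigma_i\sigma_j=\frac1{n^3}\Big(\frac1n\sigma^\top A\sigma-|\sigma|^2\Big).
\]
This is strictly concave because $\|A\|_{\mathrm{op}}<n$. Its minimum is therefore attained at a vertex of the polytope, which is a sign vector since $n$ is even. For a sign vector, $\sigma^\top A\sigma$ is twice the number of edges minus four times the number of cut edges. So the minimum determines the maximum bisection.

Each $n$-point space constructed above has diameter at most $2$ and is a union of at most five sets of diameter at most $2/n$. Together these spaces form a GH precompact family.
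\end{proof}

\subsection{Proofs of Corollaries \ref{cor:unknown} and \ref{cor:sketch}}

\begin{proof}[Proof of Corollary \ref{cor:unknown}]
Enlarge $D_0$ so that it bounds the diameters in $\mathcal F$. Consider the $O(n^{q(q-1)})$ dissimilarities on $[q]$ whose off-diagonal values lie in a grid of mesh at most $n^{-2}$ in $[\Delta_0,D_0]$. Rounding a metric to one of them changes the stress of every map by at most $pD_0^{p-1}$. An optimal map for the metric is therefore $t$-optimal for its rounding, with $t=2pD_0^{p-1}/\Delta_0^p$.

Apply Theorem~\ref{thm:main} to each rounded target, with this $t$, with $\theta=1/3$, and with $N$ a bound for $\pack(X,\Delta_0/3)$ on $\mathcal F$. The union of the lists has the required property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sketch}]
Minimizing GW distance over the measure on $Z$ gives srGW distance. By~\cite[Theorem 2]{CNW}, it therefore suffices to minimize
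\[
F(f,\delta)=\sum_{x,x'}\big(d_X(x,x')-\delta(f(x),f(x'))\big)^2
\]
over maps $f:X\to[q]$ and pseudometrics $\delta$ on $[q]$. Let $D_0$ bound the diameters in $\mathcal F$. Truncating $\delta$ at $D_0$ does not increase $F$, so there is an optimal pair with $\delta\leq D_0$. Let $\Delta=\delta(i,j)$ be its smallest off-diagonal value. We bound $\Delta$ from below by constructing a competitor.

First, relabel the points of $f^{-1}(i)$ with $j$. This raises $F$ by at most $2D_0\Delta n^2$ and frees the label $i$. The largest fiber $S$ of the new map has at least $n/q$ points. By the hypothesis on balls, at least half of the ordered pairs in $S$ have distance greater than $r$. A random bipartition of $S$ separates half of these pairs in expectation, so some bipartition separates at least $n^2/(4q^2)$ of them.

Make $i$ a duplicate of the label of $S$, at distance zero from it, and assign it to one part of this bipartition. Then replace each off-diagonal target distance by its maximum with $u=r/(4q^2)$. The result is a metric. This last step raises the cost of each pair by at most $u^2$, and it changes the cost of each separated pair counted above by at most $u^2-2ru$. By optimality,
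\[
0\leq2D_0\Delta+u^2-\frac{ru}{2q^2}=2D_0\Delta-u^2 .
\]

Hence $\Delta\geq u^2/(2D_0)$, and $f$ belongs to the list of Corollary~\ref{cor:unknown} with $\Delta_0=u^2/(2D_0)$. For each listed map, minimizing over $\delta$ is a convex quadratic program with a bounded number of variables and constraints. Choose the best pair, and give $[q]$ the pushforward of the uniform measure on $X$.
\end{proof}

\end{document}
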